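# Can Overshooting Replace a Good Foundation? The Exchange Rate Between Extrapolation and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Mhammedi and Rohatgi (2025) proved two impossibility results for exploration with linear softmax policies. Efficient learning requires the base model to cover the optimal policy, and *proper* exploration is intractable even when the learner may pay for this coverage. Both results confine the learner's sampler to the set $\Theta\subset\mathbb R^d$ that contains the unknown parameter. We ask what changes if the sampler may overshoot, using parameters in $\lambda\Theta$.

1. *An exact exchange rate.* Let $\Theta$ be a Euclidean ball and let $C$ be the coverage coefficient. Up to polynomial factors, the optimal number of sampling queries is $1/\mathbb E\min\{1,C^{\lambda|u_1|-1}\}$, where $u$ is a random unit vector. This is new even for $\lambda=1$.
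2. *Exploration without coverage.* Coverage becomes unnecessary at $\lambda\asymp\sqrt{d/\log d}$ for the ball, and at $\lambda\asymp d/\log d$ for a symmetric convex set given by a projection oracle.
3. *Proper exploration needs only the square root.* A proper algorithm with runtime linear in $C$ exists at $\lambda=O(d^{1/4})$ for the ball, and at $\lambda=O(\sqrt d)$ in general.
4. *Matching lower bounds.* The exponent $1/2$ is optimal unconditionally. The exponent $1/4$ is optimal under the bipartite planted clique conjecture.

## 1 Introduction

Reinforcement learning with a language model starts from a base policy $\pi_{\rm ref}$ and looks for better responses than that policy usually gives. Foster, Mhammedi and Rohatgi (2025), henceforth FMR, measure the cost of this search by counting calls to a sampling oracle. They show that the cost scales with the *coverage coefficient*, the largest factor by which the optimal policy upweights a response. They also show, under the randomized Exponential Time Hypothesis, that an efficient learner cannot collect its rewards only on fresh samples from policies in its own class.

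**Two roles for one set.** In that framework, the parameter set $\Theta$ describes where the truth can lie. It also describes which policies the learner may sample from. Enlarging $\Theta$ helps the learner and the adversary at once, so the framework does not separate these roles.

Separating them is natural, because
$$\pi_{\lambda\theta}\propto\pi_{\rm ref}^{1-\lambda}\pi_\theta^{\lambda}.$$
Scaling the parameter is thus the extrapolation used in classifier-free guidance (Ho and Salimans, 2022) and decoding-time realignment (Liu et al., 2024). This suggests a question.

> *How far must a learner overshoot to make up for a weak base model, and how far to make proper exploration efficient?*

The two thresholds turn out to be different. In both geometries we study, the second is essentially the square root of the first.

### 1.1 Background: Alignment with Linear Softmax Policies

Prompts $x$ are drawn from a distribution $\rho$, and responses $y$ lie in a finite set. Given features with $\|\phi(x,y)\|\le1$, define for every $\theta\in\mathbb R^d$
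$$\pi_\theta(y\mid x)\propto\pi_{\rm ref}(y\mid x)\exp(\langle\theta,\phi(x,y)\rangle/\beta).$$
A reward query returns an independent value in $[0,R]$ with mean $r^\star(x,y)$. The objective is
$$J_\beta(\pi)=\mathbb E_\pi[r^\star]-\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi_{\rm ref}).$$

**Assumption 1.1.** The learner knows $d\ge 2$, $\beta\le R\le B$, and $C\le e^{R/\beta}$. The set $\Theta$ is closed, convex and symmetric, with $\mathbb B(2^{-d}B)\subseteq\Theta\subseteq\mathbb B(B)$. For some $\theta^\star\in\Theta$, we have $\pi_{\theta^\star}\le C\pi_{\rm ref}$ and, on the support of $\pi_{\rm ref}$,
$$r^\star(x,y)-r^\star(x,y')=\langle\theta^\star,\phi(x,y)-\phi(x,y')\rangle .$$

The choice $C=e^{R/\beta}$ is always valid. The optimal policy is $\pi_{\theta^\star}$, and the regret of a policy $\pi$ is
$$J_\beta(\pi_{\theta^\star})-J_\beta(\pi)=\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi_{\theta^\star}).\tag{1}$$
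An algorithm must achieve regret at most $\varepsilon\le B/2$ with probability at least $3/4$.

### 1.2 A Sampling Oracle That Can Overshoot

**Definition 1.2 ($\lambda$-oracle).** Fix $\lambda\ge1$. The learner submits a prompt it has seen and a parameter $\theta$. If $\theta\in\lambda\Theta$, it receives $y\sim\pi_\theta(\cdot\mid x)$ and $\phi(x,y)$. Otherwise the query is refused.

The case $\lambda=1$ is the strong oracle of FMR. We use the following conventions.

- A response can be rewarded or output only after the oracle has returned it (see FMR, Appendix B).
- The learner accesses $\Theta$ by Euclidean projection. In *the ball case*, it is told that $\Theta=\mathbb B(B)$.
- $T_{\rm data}$, $T_{\rm comp}$ and $T_{\rm proj}$ count reward, sampling and projection queries. Each query takes unit time.
- The output is a sampler, and all costs include drawing one response from it.

An algorithm is *proper* if each reward query is made by naming some $\theta\in\lambda\Theta$ and evaluating a fresh sample from $\pi_\theta$. As in FMR, it may draw other samples to decide which $\theta$ to name.

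### 1.3 Contributions

The table gives the overshoot $\lambda$ at which each goal becomes achievable with polynomially many reward queries.

| Goal | Euclidean ball | General $\Theta$ |
|---|---|---|
| Proper, in time $C\cdot\mathrm{poly}$ | $d^{1/4}$ | $\sqrt d$ |
| Time $\mathrm{poly}$, for any base model | $\sqrt{d/\log d}$ | $d/\log d$ |

The bottom row is tight up to constants, and the top right entry is tight up to $\sqrt{\log d}$. These three results are unconditional. The top left exponent is tight under a planted clique conjecture.

**The exact cost of poor coverage (Section 2).** For the ball, we determine the sampling complexity up to polynomial factors for every $d$, $C$ and $\lambda$.

**Proper exploration by overshooting (Section 3).** One proper algorithm attains all four entries. The top row comes from a long step toward imitating a single sampled response, whose reward need not be known.

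**Necessity of overshoot (Section 4).** We prove the remaining three lower bounds. At $\lambda=1$, one of them removes the complexity assumption from the projection-oracle statement of FMR's Theorem 4.1.

The linear Thompson sampling literature already suggests that an inflation of about $\sqrt d$ suffices on the ball. What is new is the exact tradeoff, the lower bounds against all algorithms, and the separate threshold for proper exploration. Appendix A credits the techniques we borrow.

### 1.4 Notation

$\mathbb B(b)$ is the Euclidean ball of radius $b$. We write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $h_K(z)=\max_{w\in K}\langle w,z\rangle$. The symbol $\mathrm{poly}$ denotes a fixed polynomial in $d$, $\lambda$, $B/\beta$ and $B/\varepsilon$. It never hides a power of $C$.

## 2 The Exact Cost of Poor Coverage

For $u$ uniform on the unit sphere of $\mathbb R^d$, define the *effective coverage*
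$$C_\lambda=\Big(\mathbb E\min\{1,\,C^{\lambda|u_1|-1}\}\Big)^{-1}.$$

**Theorem 2.1 (Exchange rate).** Consider the ball case with any $\lambda\ge1$.

(a) Some algorithm has $T_{\rm data}\le\mathrm{poly}$ and runtime at most $C_\lambda\cdot\mathrm{poly}$.

(b) If $C\ge2$ and $\varepsilon\le\beta/50$, every algorithm has $T_{\rm comp}\ge C_\lambda/4$, however many reward queries it makes.

**Proposition 2.2.** For all $\lambda\ge1$,
$$\max\Big\{\tfrac12\,Ce^{-\lambda^2\log^2C/(2d)},\ \tfrac13\min\{\sqrt C,\,e^{d/(8\lambda^2)}\}\Big\}\le C_\lambda\le C .$$
For $\lambda\ge2$, we also have $C_\lambda\le4d\,e^{d/\lambda^2}$.

Overshooting therefore improves $C_\lambda$ by only a constant factor while $\lambda\le\sqrt d/\log C$. For a very poor base model and $\lambda\ge 2$, the cost is $e^{\Theta(d/\lambda^2)}$ up to polynomial factors.

At $\lambda=R=B=1$, FMR prove the lower bound $\Omega(\min\{e^{\beta^2d/2},e^{1/(2\beta)},C\})$ for constant $\varepsilon$, and the upper bound $C\cdot\mathrm{poly}$. Theorem 2.1 closes this gap for $\varepsilon\le\beta/50$. In particular, the cost is $\Omega(C)$ as soon as $d\ge\log^2C$.

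**Common structure of our algorithms.** There are $T$ rounds. Round $t$ draws a prompt $x_t$ and obtains rewards $r_t,r_t'$ for two responses $y_t,y_t'$. Let $\Delta_t=\phi(x_t,y_t)-\phi(x_t,y_t')$. Let $\theta_t\in\Theta$ minimize
$$\sum_{i<t}\big(\langle\theta,\Delta_i\rangle-(r_i-r_i')\big)^2$$
to within an additive $B^2$. Set $\delta=\varepsilon/B$ and
$$\alpha=3B+2R\sqrt{d\log(1+4T)+2\log(1/\delta)},\qquad\Sigma_t=(\alpha/B)^2I+\sum_{i<t}\Delta_i\Delta_i^\top.$$
The output is the uniform mixture of $\pi_{\theta_1},\dots,\pi_{\theta_T}$. The algorithms differ only in how they choose the two responses.

**Proof sketch.** The lower bound uses FMR's instance with one hidden response, with the length of its feature optimized. Each query finds that response with probability at most $1/C_\lambda$.

The upper bound shows that no base model is harder. The learner tilts in a random direction within the subspace it has not yet learned. It does so both from the base model and from its current estimate. One of these two starting points always does as well as in the hidden-response instance.

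## 3 Proper Exploration by Overshooting

### 3.1 Algorithm: Probe

The algorithm lists candidate perturbations of its estimate, which we call *probes*. It spends its reward queries on the probe that changes the policy most.

> **Algorithm 1 (Probe).** The input is $\gamma\ge2$ with $1+3\gamma\le\lambda$. In round $t$:
>
> 1. Draw $x_t$, and let $K_t=3\Theta\cap\{w:\|w\|_{\Sigma_t}\le3\alpha\}$.
> 2. Form a list $\mathcal W_t\subset\gamma K_t$ by one of the two rules below.
> 3. For each $w\in\mathcal W_t$, use sampling to estimate, to accuracy $\varepsilon$,
> $$G_t(w)=\mathbb E_{y\sim\pi_{\theta_t+w},\,y'\sim\pi_{\theta_t}}\langle w,\phi(x_t,y)-\phi(x_t,y')\rangle .$$
> Let $w_t$ have the largest estimate.
> 4. Query rewards on fresh samples $y_t\sim\pi_{\theta_t+w_t}$ and $y_t'\sim\pi_{\theta_t}$.

Every parameter used lies in $(1+3\gamma)\Theta$, so the algorithm is proper. In the ball case $K_t$ is an ellipsoid, because $\|w\|_{\Sigma_t}\le3\alpha$ implies $\|w\|\le3B$.

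**Random probes.** Draw points uniformly from $\gamma K_t$.

**Imitation probes.** Compute an empirical mean $\tilde m$ of the features under $\pi_{\theta_t}$. Draw responses $y$ from both $\pi_{\rm ref}$ and $\pi_{\theta_t}$. For each one, set $z=(\phi(x_t,y)-\tilde m)/\beta$ and list $\pm\gamma\,w(z)$. Here $w(z)$ maximizes $\langle w,z\rangle$ over $K_t$, exactly for an ellipsoid and within a factor of two otherwise.

The vector $z$ estimates $\nabla_\theta\log\pi_\theta(y\mid x_t)$ at $\theta_t$. An imitation probe is therefore one long step of supervised fine-tuning toward or away from $y$.

### 3.2 Guarantee for Probe

**Theorem 3.1.** With suitable list sizes, Algorithm 1 succeeds with
$$T_{\rm data}=\widetilde O\big(\gamma^2d\,(dR^2+B^2)/\varepsilon^2\big)$$
and the following runtimes.

(a) With random probes and any $\gamma\ge2$, the runtime is $e^{2d/\gamma}\cdot\mathrm{poly}$ in general and $e^{d/\gamma^2}\cdot\mathrm{poly}$ in the ball case.

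(b) With imitation probes, the runtime is $C\cdot\mathrm{poly}$. Here $\gamma=5\sqrt d$ in general and $\gamma=5d^{1/4}$ in the ball case.

Part (b) matches the linear dependence on $C$ of FMR's improper algorithm, SpannerSampling. As there, the number of reward queries is independent of $C$.

**Analysis techniques.** Let $D(w)=\beta\,\mathrm{KL}(\pi_{\theta_t}\|\pi_{\theta_t+w})$, so that the current regret is $D(\theta^\star-\theta_t)$. It suffices to find a probe at which $D$ is about this large.

Making one observed response more likely does not achieve this, since that response may have negligible mass. The probe must also upweight many responses the learner has never seen. We show that, after scaling by $\gamma$, imitating one of the responses responsible for the regret generalizes to enough of the others.

## 4 Less Overshoot Does Not Suffice

Each lower bound below uses a single prompt and noiseless rewards.

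**Theorem 4.1 (Coverage for general $\Theta$).** Let $1\le\lambda\le d$, $C\ge2$ and $\varepsilon\le\beta/50$. Every algorithm for general $\Theta$ has
$$T_{\rm comp}+T_{\rm proj}\ge\tfrac1{10}\min\{\sqrt C,\,e^{d/(4\lambda)}\}.$$

**Theorem 4.2 (Proper exploration for general $\Theta$).** Let $\lambda=o(\sqrt{d/\log d})$. No proper algorithm for general $\Theta$ has both
$$T_{\rm data}\le\mathrm{poly}\qquad\text{and}\qquad T_{\rm comp}+T_{\rm proj}\le e^{O(1/\beta)}\cdot\mathrm{poly}.$$
This holds for $R=1$ and $B\le\sqrt d$, with unlimited computation between queries.

Theorem 4.2 hides part of $\Theta$ behind the projection oracle. FMR's conditional result uses an explicit cube, so it is not subsumed. For the explicit Euclidean ball we use an average-case assumption.

**Conjecture 4.3 (Bipartite planted clique; Brennan and Bresler, 2020).** Let $n$ and $d$ be polynomially related, $k=o(\sqrt n)$ and $\ell=o(\sqrt d)$. No randomized polynomial-time test distinguishes, with error $o(1)$, a uniform matrix in $\{\pm1\}^{n\times d}$ from one in which a uniformly random $k\times\ell$ submatrix has been set to $+1$.

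**Theorem 4.4 (Proper exploration on the ball).** Assume Conjecture 4.3. Fix $c\in(0,1/4)$ and let $\lambda\le d^{1/4-c}$. No proper algorithm for the ball case has $T_{\rm data}\le\mathrm{poly}$, $T_{\rm comp}\le C^{2-c}\cdot\mathrm{poly}$, and runtime $C^{O(1)}\cdot\mathrm{poly}$.

**Proof sketch.** The base model usually emits a null response and occasionally emits a row of the matrix. Planted rows have high reward. With $\lambda\ll d^{1/4}$, a policy makes non-null responses common only if its parameter correlates with the planted columns. Until that happens, the rewards can be simulated without knowing the clique. Once it happens, the parameter itself detects the clique.

## 5 Discussion

With a strong sampling oracle, overshoot can be traded for coverage at a rate that we have determined. The oracle is an assumption, and FMR's coverage lower bound still applies to a learner that can sample only from $\pi_{\rm ref}$. Two questions remain.

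**Proper exploration with more samples.** Theorem 4.4 covers a subquadratic number of samples in $C$. We do not know whether a larger power of $C$ allows an overshoot below $d^{1/4}$ on the ball.

**Sharper statistical rates.** Our reward bounds are polynomial in $B$, whereas those of SpannerSampling are logarithmic in $B$ and have a fast rate in $\varepsilon$. We have not tried to obtain these features at the optimal overshoot.

# Part I: Additional Discussion

## A Additional Related Work

**Coverage in post-training.** XPO (Xie et al., 2024) is proper and data-efficient, but FMR show that it cannot be implemented efficiently in general. Later work studies coverage under on-policy training (Kim et al., 2026), base model barriers for policy gradients (Mousavi-Hosseini and Erdogdu, 2026), and policy optimization at a cost polynomial in coverage (Huang et al., 2026). Rege (2026) varies a different aspect of the generator, namely control over prefixes. To our knowledge, the size of the sampler's parameter set has not been studied as a resource.

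**Randomized exploration.** Random probes adapt inflated Thompson sampling (Agrawal and Goyal, 2013) and the convexity argument of Abeille and Lazaric (2017). Wu and Sun (2023) use randomization with preference feedback. Hamidi and Bayati (2020) show that Thompson sampling itself needs inflation, whereas Theorems 2.1 and 4.1 apply to all algorithms. The limit $\lambda\to\infty$ gives a linear optimization oracle, with which efficient exploration is known (Zhu et al., 2022).

**Convex geometry.** Hiding a spike in a ball is a classical device for oracle lower bounds (Brieden et al., 2001). The factor $d/\log d$ is the optimal one for testing containment of convex bodies given by oracles (Eisenbrand et al., 2026), and our bottom right entry reflects the same geometry.

The first half of Lemma D.2 is a form of the rank argument in Alon (2003) and Latała and Nayar (2020). Trying normalized data points as directions, and the factor $d^{1/4}$, both appear in algorithms for the $2\to q$ norm (Guth et al., 2025; Hopkins and Tiegel, 2026). Those algorithms receive the whole matrix. We need a guarantee for the exponential moments of a population seen only through samples.

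# Part II: Proofs

## B Technical Tools

Fix a prompt and drop it from the notation. Let $F(\theta)=\beta\log\mathbb E_{\pi_{\rm ref}}e^{\langle\theta,\phi\rangle/\beta}$, and let $m(\theta)=\nabla F(\theta)=\mathbb E_{\pi_\theta}\phi$. In round $t$, write $w^\star=\theta^\star-\theta_t$ and
$$D(w)=F(\theta_t+w)-F(\theta_t)-\langle m(\theta_t),w\rangle=\beta\,\mathrm{KL}(\pi_{\theta_t}\|\pi_{\theta_t+w}).$$
The function $D$ is convex with $D(0)=0$. Hence
$$0\le D(w)\le\langle w,\nabla D(w)\rangle=\langle w,m(\theta_t+w)-m(\theta_t)\rangle=G_t(w).\tag{2}$$
In particular, $D(w^\star)\le4B$.

The prompt $x_t$ is independent of $\theta_t$. By (1) and convexity of KL, the expected regret of the output is therefore at most the average over rounds of $\mathbb E D(w^\star)$. It suffices to bound this average by $O(\varepsilon)$, then rescale $\varepsilon$ and apply Markov's inequality.

**Lemma B.1 (Least squares).** With probability at least $1-\delta$, we have $\theta^\star-\theta_t\in K_t$ for all $t\le T$. Moreover, it always holds that $\sum_{t\le T}\|\Delta_t\|^2_{\Sigma_t^{-1}}\le2d\log(1+T)$.

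*Proof.* Let $V=I+\sum_{i<t}\Delta_i\Delta_i^\top$ and $S=\sum_{i<t}\eta_i\Delta_i$, where $\eta_i$ is the noise in $r_i-r_i'$. This noise is conditionally $R$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $t$,
$$\|S\|_{V^{-1}}^2\le R^2\big(\log\det V+2\log(1/\delta)\big).$$
Thus $2\|S\|_{V^{-1}}\le\alpha-3B$.

Comparing the losses of $\theta_t$ and $\theta^\star$, and using $\|w^\star\|\le2B$, gives
$$\|w^\star\|_V^2\le2\|S\|_{V^{-1}}\|w^\star\|_V+5B^2.$$
So $\|w^\star\|_V\le\alpha$, and $\|w^\star\|_{\Sigma_t}^2\le5\alpha^2$. Also $w^\star\in2\Theta$, which proves the first claim.

For the second, $\|\Delta_t\|_{\Sigma_t^{-1}}\le1$. The sum is therefore at most $2\log(\det\Sigma_{T+1}/\det\Sigma_1)\le2d\log(1+T)$. ∎

**Lemma B.2 (Caps).**

(a) If $u$ is uniform on the unit sphere or on $\{\pm d^{-1/2}\}^d$, then $\mathbb Ee^{\langle v,u\rangle}\le e^{\|v\|^2/(2d)}$. Hence $\Pr[|\langle v,u\rangle|>s\|v\|]\le2e^{-ds^2/2}$.

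(b) Let $w$ be uniform on a symmetric convex body $K$, and let $\gamma\ge2$. For every $g$, the probability that $\gamma\langle g,w\rangle\ge h_K(g)$ is at least $\frac12e^{-2d/\gamma}$. If $K$ is an ellipsoid, it is at least $\frac1{4d}e^{-d/\gamma^2}$.

*Proof.* Part (a) is standard. For (b), put $s=1/\gamma$ and let $w_0\in K$ attain $h_K(g)$. The event contains the set
$$sw_0+(1-s)\{w\in K:\langle g,w\rangle\ge0\},$$
whose relative volume is at least $\frac12(1-s)^d$.

For an ellipsoid, we may assume $K=\mathbb B(1)$. The cap contains a cone of height $1-s$ and base radius $\sqrt{1-s^2}$. The ball fits in a cylinder of height $2$ and radius $1$. So the relative volume is at least $\frac{1-s}{2d}(1-s^2)^{(d-1)/2}$.

Both bounds now follow from $1-a\ge e^{-2a}$ on $[0,1/2]$. ∎

**Convex subroutines.** Suppose a convex body has a membership oracle and known inner and outer balls. Convex minimization over it (Grötschel et al., 1988) and approximately uniform sampling from it (Lovász and Vempala, 2006) take time polynomial in $d$, the logarithm of the ratio of the radii, and the logarithm of the inverse error. This covers all our computations with $\Theta$ and $K_t$. We compute $w(z)$ deterministically.

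## C Proofs from Section 2

### C.1 Proof of Proposition 2.2

Clearly $1/C_\lambda\ge1/C$. By Lemma B.2(a),
$$1/C_\lambda\le C^{-1}\mathbb Ee^{\lambda|u_1|\log C}\le2C^{-1}e^{\lambda^2\log^2C/(2d)}.$$
Splitting at $|u_1|=1/(2\lambda)$ gives $1/C_\lambda\le C^{-1/2}+2e^{-d/(8\lambda^2)}$.

Finally, $1/C_\lambda\ge\Pr[|u_1|\ge1/\lambda]$. Normalizing a uniform point of the ball only increases $|u_1|$, so Lemma B.2(b) applies. ∎

### C.2 Proof of Theorem 2.1(b)

Draw $u$ uniformly from the unit sphere. There are two responses.

- The null response $y_0$ has feature $0$ and reward $0$.
- The hidden response $y^\star$ has feature $(\beta\log C/B)u$, reward $\beta\log C$, and base probability $1/(C+1)$.

Set $\theta^\star=Bu$. The odds of $y^\star$ under $\pi_\theta$ are
$$C^{\langle\theta,u\rangle/B-1}.\tag{3}$$
Thus $\pi_{\theta^\star}(y^\star)=1/2$, and Assumption 1.1 holds.

By (1) and Pinsker's inequality, a policy with regret at most $\beta/50$ is within total variation $1/10$ of $\pi_{\theta^\star}$. A draw from the output therefore equals $y^\star$ with probability at least $\frac34\cdot\frac25=\frac3{10}$. The oracle must return $y^\star$ with at least this probability.

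Consider the *null run*, in which every accepted query returns $y_0$. Its queries are independent of $u$, and it agrees with the real run until $y^\star$ first appears. By (3), each query produces this first appearance with probability at most $1/C_\lambda$. Hence $T_{\rm comp}/C_\lambda\ge3/10$. ∎

### C.3 Proof of Theorem 2.1(a)

We may assume $\varepsilon\le\beta$. Set
$$\zeta=\frac{\varepsilon}{32B},\qquad\tau=\frac\zeta\lambda,\qquad\omega=\varepsilon\zeta,\qquad\Lambda=(3\alpha/\omega)^2.$$

**The algorithm.** In round $t$, let $W$ be the span of the eigenvectors of $\Sigma_t$ with eigenvalue below $\Lambda$. Let $P$ be the projection onto $W$. Put $v=(I-P)\theta_t$ and $b=\sqrt{B^2-\|v\|^2}$.

Draw $y_t'\sim\pi_{\rm ref}$. Then perform $N=\lceil100\,C_\lambda\zeta^{-1}\log(1/\delta)\rceil$ independent trials. A trial draws a uniform unit vector $u\in W$ (or $u=0$ if $W=\{0\}$) and one response from each of
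$$\pi_{\theta_t},\qquad\pi_{\lambda bu},\qquad\pi_{v+\lambda bu}.$$
These queries are allowed, since $\|v\|^2+\lambda^2b^2\le\lambda^2B^2$. Let $y_t$ be the sampled response that maximizes $\|\phi(y)-\phi(y_t')\|_{\Sigma_t^{-1}}$.

For the analysis, put $z(y)=P(\phi(y)-\phi(y_t'))$ and $U=\{y:\|z(y)\|>\tau\}$.

**Lemma C.1.** If $w^\star\in K_t$ and $D(w^\star)>\varepsilon$, each trial produces a response in $U$ with probability at least $\zeta/(100\,C_\lambda)$.

*Proof.* **The set $U$ has mass.** Since $w^\star\in K_t$, we have $\|(I-P)w^\star\|\le\omega$. By (2),
$$D(w^\star)\le2\omega+2B\big(2\tau+2\pi_{\theta^\star}(U)+2\pi_{\theta_t}(U)\big).$$
So $\pi_{\theta_t}(U)\ge\zeta$ or $\pi_{\theta^\star}(U)\ge\zeta$. In the first case we are done. In the second, let $\nu=\pi_{\theta^\star}(\cdot\mid U)$, $g=\mathbb E_\nu z$, and $L=b\|g\|/\beta$.

**Two divergence bounds.** Since $\nu\le\pi_{\theta^\star}/\zeta$, coverage gives
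$$\mathrm{KL}(\nu\|\pi_0)\le\log(C/\zeta).\tag{4}$$
Next, $\|P\theta^\star\|^2\le B^2-\|(I-P)\theta^\star\|^2\le b^2+2B\omega$. So some $w^\circ\in W$ with $\|w^\circ\|\le b$ satisfies
$$\|v+w^\circ-\theta^\star\|\le\omega+\sqrt{2B\omega}\le\beta/2.$$
It follows that $\pi_{\theta^\star}\le e\,\pi_{v+w^\circ}$.

For $y\notin U$ and $\|w\|\le\lambda B$, we have $|\langle w,z(y)\rangle|\le\beta$. Hence
$$\frac{\pi_{v+w^\circ}(y)}{\pi_v(y)}=\frac{e^{\langle w^\circ,z(y)\rangle/\beta}}{\mathbb E_{\pi_v}e^{\langle w^\circ,z\rangle/\beta}}\le\frac{e^{1+\langle w^\circ,z(y)\rangle/\beta}}{\pi_v(U^c)}.$$
Here $\pi_v(U^c)>0$ because $y_t'\notin U$. Combining these inequalities,
$$\mathrm{KL}(\nu\|\pi_v)\le\log(1/\zeta)+2+L-\log\pi_v(U^c).\tag{5}$$

**The odds of $U$.** Let $O(\theta)=\pi_\theta(U)/\pi_\theta(U^c)$. For $\theta_0\in\{0,v\}$ and $w=\lambda bu$, Jensen's inequality under $\nu$ gives
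$$O(\theta_0+w)=\frac{\sum_{y\in U}\pi_{\theta_0}(y)e^{\langle w,z(y)\rangle/\beta}}{\sum_{y\notin U}\pi_{\theta_0}(y)e^{\langle w,z(y)\rangle/\beta}}\ge\frac{\exp\big(\langle w,g\rangle/\beta-\mathrm{KL}(\nu\|\pi_{\theta_0})\big)}{e\,\pi_{\theta_0}(U^c)}.$$
Let $s$ be the coordinate of $u$ along $g$, or along any fixed direction of $W$ if $g=0$. By (4) and (5),
$$O(\lambda bu)\ge e^{-1}\zeta\,e^{\lambda sL}/C,\qquad O(v+\lambda bu)\ge e^{-3}\zeta\,e^{(\lambda s-1)L}.$$
Use the first bound if $L\ge\log C$, and the second otherwise. For $s\ge0$, one of the two odds is then at least $e^{-3}\zeta\min\{1,C^{\lambda s-1}\}$.

Odds $O$ correspond to probability at least $\frac12\min\{1,O\}$. The variable $s$ is symmetric. Since $\dim W\le d$, $|s|$ stochastically dominates the absolute value of a coordinate of a uniform unit vector in $\mathbb R^d$. The success probability is therefore at least $\zeta/(4e^3C_\lambda)$. ∎

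If a round samples a response in $U$, then $\|\Delta_t\|^2_{\Sigma_t^{-1}}\ge\tau^2/\Lambda$. By Lemma B.1, at most $2d\Lambda\tau^{-2}\log(1+T)$ rounds do so. By Lemma C.1, a round with $w^\star\in K_t$ and $D(w^\star)>\varepsilon$ fails to do so with probability at most $\delta$. The expected regret is thus at most
$$\varepsilon+8B\delta+\frac{8Bd\Lambda\log(1+T)}{\tau^2T}.$$
This is $O(\varepsilon)$ for some $T\le\mathrm{poly}$. The runtime is $NT\cdot\mathrm{poly}=C_\lambda\cdot\mathrm{poly}$. ∎

## D Proofs from Section 3

Fix a round and a prompt. Write $K=K_t$, and suppose $w^\star\in K$. We show that each rule lists a probe $w$ with $D(w)\ge D(w^\star)-\varepsilon$.

### D.1 Random Probes

**Lemma D.1.** A list of $O(e^{2d/\gamma}\log(1/\delta))$ random probes contains some $w$ with $D(w)\ge D(w^\star)$, with probability at least $1-\delta$. In the ball case, $O(d\,e^{d/\gamma^2}\log(1/\delta))$ probes suffice.

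*Proof.* Let $g=\nabla D(w^\star)$. If $\langle g,w\rangle\ge h_K(g)$, convexity gives
$$D(w)\ge D(w^\star)+\langle g,w-w^\star\rangle\ge D(w^\star).$$
Now apply Lemma B.2(b). Running the uniform sampler with total variation error half the stated probability loses only a factor of two. ∎

### D.2 Imitation Probes

**Lemma D.2 (One example generalizes).** Let $z,z'$ be independent draws from a finitely supported law under which $\langle w^\star,z\rangle\ne0$. Define
$$f(z')=\mathbb E_z\frac{\langle w(z'),z\rangle^2}{\langle w^\star,z\rangle^2}.$$
With probability at least $1/(8d)$, we have $f(z')\ge1/(8d)$. If $K$ is an ellipsoid, then with probability at least $1/(8d)$, we have $f(z')\ge1/(8\sqrt d)$.

*Proof.* **General $K$.** Let $\bar z=z/h_K(z)$ and $M=\mathbb E\bar z\bar z^\top$. Put $f_0(z')=w(z')^\top Mw(z')$. Then $0\le f_0\le1$ and $f\ge f_0$. By Cauchy–Schwarz, with $M^+$ the pseudoinverse,
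$$\tfrac12\le\mathbb E\langle w(z),\bar z\rangle\le\sqrt{\mathbb Ef_0}\,\sqrt{\mathbb E\,\bar z^\top M^+\bar z}\le\sqrt{d\,\mathbb Ef_0}.$$
Thus $\mathbb Ef_0\ge1/(4d)$, which implies $\Pr[f_0\ge1/(8d)]\ge1/(8d)$.

**Ellipsoids.** Change variables so that $K=\mathbb B(1)$ and $w(z)=\hat z:=z/\|z\|$. The function $f$ is unchanged by rescaling each $z$ by a nonzero scalar, so assume $\langle w^\star,z\rangle=1$. Then $f(z')=\mathbb E_z\langle\hat z',z\rangle^2$. Let $A=\{\|z\|\ge d^{1/4}\}$.

Suppose $\Pr[A]\ge1/2$. Conditionally on $z,z'\in A$,
$$\mathbb E\langle\hat z,\hat z'\rangle^2=\|\mathbb E\hat z\hat z^\top\|_F^2\ge1/d.$$
So, with conditional probability at least $1/(2d)$ over $z'$, we have $\mathbb E_z[\langle\hat z,\hat z'\rangle^2\mid A]\ge1/(2d)$. For such $z'$,
$$f(z')\ge\tfrac12\cdot\sqrt d\cdot\tfrac1{2d}=\tfrac1{4\sqrt d}.$$

Suppose instead that $\Pr[A^c]\ge1/2$. Let $\mu=\mathbb E[z\mid A^c]$. Since $\langle w^\star,\mu\rangle=1$, we have $\|\mu\|\ge1$. Given $z'\in A^c$, the variable $\langle z',\mu\rangle/\|\mu\|$ has mean at least $1$ and is at most $d^{1/4}$. It is therefore at least $1/2$ with conditional probability at least $1/(2d^{1/4})$. For such $z'$, Jensen's inequality gives
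$$f(z')\ge\tfrac12\langle\hat z',\mu\rangle^2\ge\tfrac1{8\sqrt d}.\qquad∎$$

**Lemma D.3.** Take $\gamma$ as in Theorem 3.1(b), and suppose
$$\|\tilde m-m(\theta_t)\|\le\frac{\min\{\varepsilon,\beta\}}{24\gamma B}.$$
Draw $\lceil48\,dBC\varepsilon^{-1}\log(1/\delta)\rceil$ fresh responses from each of $\pi_{\rm ref}$ and $\pi_{\theta_t}$. With probability at least $1-\delta$, some imitation probe satisfies $D(w)\ge D(w^\star)-\varepsilon$.

*Proof.* Assume $D(w^\star)>\varepsilon$, since otherwise every probe works.

**A nonnegative representation of $D$.** Let $\psi(s)=e^s-1-s\ge0$, and define
$$\Psi(w)=\mathbb E_{\pi_{\theta_t}}\psi(\langle w,z\rangle).$$
For $w\in\gamma K$, the number $a=\mathbb E_{\pi_{\theta_t}}\langle w,z\rangle$ satisfies $|a|\le\min\{\varepsilon/\beta,1\}/8$. Direct calculation gives
$$1+\Psi(w)=e^{D(w)/\beta}\big(e^a-ae^{-D(w)/\beta}\big).$$
The last factor lies in $[1-|a|,1+2|a|]$. Therefore
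$$\big|\beta\log(1+\Psi(w))-D(w)\big|\le\varepsilon/4.\tag{6}$$
It suffices to find a probe with $\Psi(w)\ge\Psi^\star:=\Psi(w^\star)$. Note that $\Psi^\star\ge3\varepsilon/(4\beta)$ by (6).

**Imitating a response that causes regret.** Define the probability law
$$\nu(y)=\pi_{\theta_t}(y)\,\psi(\langle w^\star,z(y)\rangle)/\Psi^\star.$$
Apply Lemma D.2 to the law of $z$ under $\nu$, and call $y'$ *good* if $\gamma^2f(z(y'))\ge3$. By the choice of $\gamma$, the good responses have $\nu$-probability at least $1/(8d)$.

Fix a good $y'$. Put $w=\gamma\,w(z(y'))$ and $\chi=|\langle w,z\rangle|/|\langle w^\star,z\rangle|$, so that $\mathbb E_\nu\chi^2\ge3$. For $\chi\ge1$, the power series of $\psi$ gives $\psi(\chi|s|)\ge\chi^2\psi(|s|)\ge\chi^2\psi(s)$. Hence
$$\Psi(w)+\Psi(-w)\ge\mathbb E_{\pi_{\theta_t}}\psi(|\langle w,z\rangle|)\ge\Psi^\star\,\mathbb E_\nu\big[\chi^2\mathbf 1\{\chi\ge1\}\big]\ge2\Psi^\star.$$
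So one of $\pm w$ is the desired probe.

**Finding a good response.** We have $\psi(s)\le e^s+|s|$ and $|\langle w^\star,z\rangle|\le4B/\beta$. Also,
$$\pi_{\theta_t}(y)e^{\langle w^\star,z(y)\rangle}=\pi_{\theta^\star}(y)\,\mathbb E_{\pi_{\theta_t}}e^{\langle w^\star,z\rangle}\le(2+\Psi^\star)\,\pi_{\theta^\star}(y).$$
It follows that
$$\nu\le\Big(1+\frac2{\Psi^\star}\Big)\pi_{\theta^\star}+\frac{4B}{\beta\Psi^\star}\,\pi_{\theta_t}\le\frac{6BC}{\varepsilon}\big(\pi_{\rm ref}+\pi_{\theta_t}\big).$$
The good responses thus have mass at least $\varepsilon/(48\,dBC)$ under $\pi_{\rm ref}+\pi_{\theta_t}$. The sample misses them with probability at most $\delta$. ∎

### D.3 Proof of Theorem 3.1

By Hoeffding's inequality, $\mathrm{poly}$ samples make $\tilde m$ accurate enough for Lemma D.3 with probability $1-\delta$. Similarly, $O(\gamma^2B^2\varepsilon^{-2}\log(|\mathcal W_t|/\delta))$ samples per probe make all estimates in Step 3 accurate with probability $1-\delta$. Since $\log|\mathcal W_t|\le\mathrm{poly}$, each round takes time $|\mathcal W_t|\cdot\mathrm{poly}$.

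By Lemmas B.1, D.1 and D.3 together with (2), with probability at least $1-4\delta$,
$$D(w^\star)\le\max_{w\in\mathcal W_t}G_t(w)+\varepsilon\le G_t(w_t)+3\varepsilon.$$
Since $G_t\ge0$ and $D(w^\star)\le4B$, we get $\mathbb ED(w^\star)\le\mathbb EG_t(w_t)+19\varepsilon$.

The responses in Step 4 are fresh, so
$$\mathbb EG_t(w_t)=\mathbb E\langle w_t,\Delta_t\rangle\le3\alpha\gamma\,\mathbb E\|\Delta_t\|_{\Sigma_t^{-1}}.$$
By Cauchy–Schwarz and Lemma B.1, the expected regret is at most
$$19\varepsilon+3\alpha\gamma\sqrt{2d\log(1+T)/T}.$$
This is $O(\varepsilon)$ for $T=\widetilde O(\gamma^2d(dR^2+B^2)/\varepsilon^2)$. ∎

## E Proofs from Section 4

Every simulated run below is cut off at the algorithm's stated budgets.

### E.1 A Hidden Spike

For a unit vector $u$ and $\sigma\in(0,1)$, define
$$\Theta_u=B\cdot\mathrm{conv}\big(\mathbb B(\sigma)\cup\{\pm u\}\big).$$
Call a point $v$ *aligned* if $|\langle v,u\rangle|>\sigma\|v\|$.

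**Lemma E.1.** If $v$ is not aligned, its projections onto $\Theta_u$ and onto $\mathbb B(\sigma B)$ coincide. Moreover, $v\in\lambda\Theta_u$ if and only if $\|v\|\le\lambda\sigma B$.

*Proof.* We may assume $v\ne0$. Then $h_{\Theta_u}(v)=\sigma B\|v\|$. So the hyperplane tangent to $\mathbb B(\sigma B)$ at $\sigma Bv/\|v\|$ also supports $\Theta_u$. Since $\mathbb B(\sigma B)\subseteq\Theta_u$, both claims follow. ∎

### E.2 Proof of Theorem 4.1

Use the instance of Appendix C.2 with $\Theta=\Theta_u$ and $\sigma=(2\lambda)^{-1/2}$. In the null run, answer projections and refusals as if $\Theta=\mathbb B(\sigma B)$, and return $y_0$ on every accepted query. This run is independent of $u$.

By Lemma B.2(a), each of its queries is aligned with probability at most $2e^{-d/(4\lambda)}$. An accepted query that is not aligned has $\langle\theta,u\rangle/B\le\lambda\sigma^2=1/2$. By (3), the real oracle then returns $y^\star$ with probability at most $C^{-1/2}$.

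By Lemma E.1, these are the only ways in which the runs can diverge. As in Appendix C.2, they must diverge with probability at least $3/10$. Hence
$$(T_{\rm comp}+T_{\rm proj})\big(2e^{-d/(4\lambda)}+C^{-1/2}\big)\ge3/10.\qquad∎$$

### E.3 Proof of Theorem 4.2

**The instance.** Choose $k=k(d)\to\infty$ with $k\le\log d$ and $k^3\lambda^2\log d\le d$. Set
$$L=k\log d,\quad\beta=\frac1{kL},\quad B=\beta\sqrt{dL},\quad\sigma=\frac1{2\lambda},\quad\varepsilon=\frac\beta{50}.$$
Then $1\le B\le\sqrt d$. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and let $\Theta=\Theta_u$ and $\theta^\star=Bu$.

The responses are $y_0$, with feature $0$, and the sign vectors $\xi\in\{\pm1\}^d$, with features $\xi/\sqrt d$. The *null base model* gives unnormalized weight $1$ to $y_0$ and $e^{-L/4}2^{-d}$ to each $\xi$. The real base model is the null one conditioned on
$$\mathcal G_u=\{y_0\}\cup\{\xi:|\langle u,\xi\rangle|\le k\sqrt L/2\}.$$
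On $\mathcal G_u$, the reward $r^\star=\frac12+\langle\theta^\star,\phi\rangle$ lies in $[0,1]$. So Assumption 1.1 holds with $R=1$ and $C=e^{1/\beta}$.

**What the algorithm must output.** Put $X=\langle u,\xi\rangle$. The optimal policy tilts $\xi$ by $e^{\sqrt LX}$. For uniform $\xi$,
$$\mathbb Ee^{\sqrt LX}=\cosh(\sqrt{L/d})^d=e^{L/2-o(1)}.$$
The tilted weight of the sign vectors therefore dominates that of $y_0$. Under the tilted law, $X$ has mean $(1-o(1))\sqrt L$ and variance at most $1$.

By Chebyshev's inequality, $\pi_{\theta^\star}$ gives probability $1-o(1)$ to the set $A_u=\{\xi:X\ge\sqrt L/2\}$. A draw from the algorithm's output must then lie in $A_u$ with probability at least $\frac34\cdot\frac9{10}-o(1)$.

**The null run.** Run the algorithm with the null base model and $\Theta=\mathbb B(\sigma B)$, and answer every reward query with $1/2$. This run is independent of $u$, so its output lies in $A_u$ with probability at most $e^{-L/8}$.

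Each real policy is the corresponding null policy conditioned on $\mathcal G_u$. The runs can thus be coupled to agree until one of three events occurs.

1. *A query is aligned.* This has probability at most $2e^{-d/(8\lambda^2)}\le2d^{-k^3/8}$ per query.
2. *A sample falls outside $\mathcal G_u$.* Averaging over $u$, this has probability at most $2e^{-k^2L/8}=2d^{-k^3/8}$ per sample.
3. *A rewarded response differs from $y_0$.* An accepted parameter has norm at most $B/2$, so it tilts $\xi$ by $e^{\langle a,\xi\rangle}$ with $\|a\|\le\sqrt L/2$. The sign vectors then have total weight at most $e^{-L/4}e^{L/8}=d^{-k/8}$. Since the algorithm is proper, this bounds the probability per reward query.

The assumed budgets are $T_{\rm data}\le d^{O(1)}$ and $T_{\rm comp}+T_{\rm proj}\le d^{O(k^2)}$, because $e^{1/\beta}=d^{k^2}$. The runs therefore agree with probability $1-o(1)$, a contradiction. ∎

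### E.4 Proof of Theorem 4.4

Suppose such an algorithm exists. Fix an integer $\kappa$ such that its $\mathrm{poly}$ factors are at most $d^\kappa$ whenever $\lambda,B/\beta,B/\varepsilon\le d$. Let $J$ be a large integer, chosen below. Set $R=1$ and
$$\ell=\lceil d^{1/2-c}\rceil,\quad p=d^{-\kappa-1},\quad q=d^{-J},\quad C=\frac1{pq},$$
$$\beta=\frac1{2\log C},\quad B=\frac12\sqrt{\frac d\ell},\quad\varepsilon=\frac\beta{200}.$$
For fixed $J$ and large $d$, we have $\lambda,B/\beta,B/\varepsilon\le d$.

**The instance.** Fix $S\subset[d]$ of size $\ell$. A row drawn from $\mu_S$ is a uniform sign vector, except that with probability $q$ it is *planted*, meaning that its coordinates in $S$ are set to $+1$. Identify $y_0$ with $\xi=0$, and let
$$\pi_{\rm ref}=(1-p)\delta_{y_0}+p\mu_S,\quad\phi(\xi)=\frac\xi{\sqrt d},\quad\theta^\star=\frac{\sqrt d}{2\ell}\mathbf 1_S,\quad r^\star(\xi)=\frac12+\frac1{2\ell}\sum_{i\in S}\xi_i.$$

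After tilting by $\theta^\star$, the null response has weight $1-p$ and the planted component has weight $pqC=1$. The remaining component has weight at most $p\,e^{\log^2C/(2\ell)}=o(1)$. The tilt is at most $C$ and $\|\theta^\star\|=B$, so Assumption 1.1 holds. Furthermore,
$$\mathbb E_{\pi_{\theta^\star}}\xi_i=\tfrac12+o(1)\ \text{ for }i\in S,\qquad\mathbb E_{\pi_{\theta^\star}}\xi_i=0\ \text{ for }i\notin S.\tag{7}$$

**Short and heavy vectors.** A query $\theta$ tilts by $e^{\langle a,\xi\rangle}$, where $a=\theta/(\beta\sqrt d)$. Call $a$ *short* if $\|a\|\le d^{-c/3}$, and *heavy* if $|\sum_{i\in S}a_i|>3/4$.

Every accepted query is short for large $d$, since $\|a\|\le\lambda\log C/\sqrt\ell$. So is $\mathbf 1_{S'}/\ell$ for every set $S'$ of size $\ell$. Suppose $a$ is short and the signs $\xi_i$ are uniform. By Hoeffding's inequality, the sum of $a_i\xi_i$ over any fixed set of coordinates exceeds $1/4$ in absolute value with probability at most
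$$\eta=2\exp(-d^{2c/3}/32).$$

**The test.** Suppose first that we receive independent rows, either all uniform or all from $\mu_S$.

To simulate a query $a$, make up to $d$ proposals. Each proposal is a fresh row with probability $p$, and $y_0$ otherwise. Accept it with probability $\min\{1,e^{\langle a,\xi\rangle-1}\}$. Return the first accepted proposal, or $y_0$ if there is none.

A *trial* has three steps.

1. Run the algorithm with the simulated oracle, answering every reward query with $1/2$.
2. Draw $d$ responses from its output, simulating any queries in the same way. Let $\widehat S$ consist of the $\ell$ coordinates with the largest empirical means.
3. Record $\mathbf 1_{\widehat S}/\ell$ and the vector $a$ of every accepted query.

Perform $d$ independent trials, and then take $d/q$ further rows. Declare "planted" if $|\langle a,\xi\rangle|>1/4$ for some recorded $a$ and one of these rows $\xi$. The test runs in time polynomial in $d$.

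**Uniform rows.** The recorded vectors are short and independent of the final rows. The test errs with probability at most $d^{O(1)}\eta=o(1)$.

**Rows from $\mu_S$.** Let $a$ be short but not heavy. Then $|\langle a,\xi\rangle|\le1$ except with $\mu_S$-probability $\eta$, and $\mathbb E_{\mu_S}e^{2\langle a,\xi\rangle}=O(1)$. This has two consequences.

- By Cauchy–Schwarz, capping the tilt at $e$ changes $\pi_\theta$ by $O(\sqrt\eta)$ in total variation. Each proposal is accepted with probability at least $(1-p)/e$. So the simulated answer is within $O(\sqrt\eta)+e^{-\Omega(d)}$ of $\pi_\theta$.
- A sample from $\pi_\theta$ differs from $y_0$ with probability $O(p)$. By properness, a simulated reward is wrong with probability $O(p)$.

We can therefore couple a trial with a real execution until the first heavy query, with failure probability $O(pT_{\rm data})+o(1)=o(1)$.

With probability at least $3/4$, the real output is within total variation $1/20$ of $\pi_{\theta^\star}$. Its coordinate means are then within $1/10$ of those in (7). By Hoeffding's inequality, $\widehat S=S$ with probability $1-o(1)$, and $\mathbf 1_S/\ell$ is heavy.

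Each trial thus records a heavy vector with probability at least $3/4-o(1)$, and some trial does so with probability $1-o(1)$. With probability $1-o(1)$, one of the final rows is planted. On that row a heavy vector has $|\langle a,\xi\rangle|>1/2$, except with probability $\eta$. So the test errs with probability $o(1)$.

**Counting rows.** The test uses at most
$$n'=d^2(d+1)\,d^{\kappa+(2-c)(J+\kappa+1)}+d^{J+1}$$
rows. Choose $J$ large enough that $n'\le d^{2J-2}$ for large $d$. Take $n=d^{2J-1}$ and $k=qn=d^{J-1}$, so that $k=o(\sqrt n)$ and $\ell=o(\sqrt d)$.

Apply the test to the first $n'$ rows of the matrix in Conjecture 4.3. Drawing $n'$ balls with or without replacement from a two-colour urn of size $n$ gives colour sequences within total variation $O(n'/n)$ (Diaconis and Freedman, 1980, Theorem 4). In the planted case, these rows are therefore within $o(1)$ of independent draws from $\mu_S$. The test has error $o(1)$ in both cases, contradicting the conjecture. ∎
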